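\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Minimax Regret of Decentralized Online Learning for Opportunistic Spectrum Access over Markovian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decentralized multi-armed bandit model of opportunistic spectrum access, $M$ users share $N$ channels of unknown quality and lose throughput when they collide. For i.i.d.\ channels the minimax regret after $n$ slots is $\sqrt n$ up to logarithmic factors, even if the users can neither communicate nor detect collisions. We study restless Markovian channels and measure regret against the best dynamic strategy of a team that knows the transition probabilities. Earlier decentralized guarantees for such channels compare only with a fixed assignment of channels. We determine the minimax regret under three kinds of feedback. If collisions are reported, it is $\tilde\Theta(n^{1/2})$. If they are not reported and sensing is exact, it is $\Theta(n^{2/3})$. If they are not reported and sensing has errors, it is $\Theta(n^{3/4})$. The upper bounds hold for all finite-state channels with positive transition probabilities. The lower bounds hold for all $N>M\ge2$, with idle/busy channels of which just one has memory, however weak. Channel memory therefore makes the absence of communication polynomially costly. All three policies rely on a bound on the variance of a team's reward in terms of its regret, which takes the place of the Bellman equation used for a single user.
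\end{abstract}

\section{Introduction}\label{sec:intro}

Secondary users in a cognitive radio network have to learn which channels are worth using while staying out of each other's way. Liu and Zhao~\cite{LZ} and Anandkumar \emph{et al.}~\cite{AMTS} modeled this task as a decentralized multi-armed bandit. Gai and Krishnamachari~\cite{GK} gave policies with logarithmic regret in which each user sees only the state of the channel it selects. These users exchange no messages and make no use of collision reports. A central question in this area is how much such decentralization costs.

For i.i.d.\ channels, the worst-case cost has turned out to be small. Boursier and Perchet~\cite{SIC} showed that users who detect collisions can use them to send bits, and so approach centralized performance. Bubeck and Budzinski~\cite{BB} and Bubeck, Budzinski and Sellke~\cite{BBS} showed that a shared random seed gives $O(\sqrt{n\ln n})$ regret with neither communication nor collisions. Liu and Sellke~\cite{LS} found a price in the gap-dependent regret, but the minimax exponent stays at $1/2$. Recently Gan~\cite{Gan} obtained the same exponent for adversarial rewards, against a fixed set of channels, when collisions affect the observed reward. See~\cite{Survey} for a survey.

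Real channel occupancy has memory, and~\cite{GK} names more realistic channel models as a direction for future work. The standard model with memory is a set of restless Markov chains. Here H.~Liu \emph{et al.}~\cite{LLZ} and Tekin and Liu~\cite{TLweak} obtained logarithmic \emph{weak} regret, where the benchmark stays forever on the $M$ channels of highest stationary mean. A team that knows the model can beat this benchmark by an amount linear in $n$, for example by leaving a channel just seen busy. Regret against the best dynamic strategy is called \emph{strong} regret. It has been studied for a single decision maker. Dai \emph{et al.}~\cite{Dai} treat identical two-state channels, Tekin and Liu~\cite{TLstrong} give instance-dependent bounds under assumptions on the model, and Ortner \emph{et al.}~\cite{Ortner} prove $\tilde O(\sqrt n)$ regret in general.

We know of no strong regret bound for several users. The general single-user analyses use a Bellman equation on the user's information state, whereas the members of a team have no common information state. Even with a known model, they face a decentralized partially observed control problem~\cite{Bernstein}.

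In this paper we determine the minimax strong regret of the decentralized problem. Table~\ref{tab:main} lists the results. Its middle row is the feedback model of~\cite{GK}.

\begin{table}[h]
\centering
\caption{Minimax regret for $N>M\ge 2$. A tilde hides powers of $\ln n$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Collisions & Sensing & i.i.d.~\cite{BBS} & Markovian (new)\\
\hline
reported & exact or noisy & $\tilde\Theta(n^{1/2})$ & $\tilde\Theta(n^{1/2})$\\
not reported & exact & $\tilde\Theta(n^{1/2})$ & $\Theta(n^{2/3})$\\
not reported & noisy & $\tilde\Theta(n^{1/2})$ & $\Theta(n^{3/4})$\\
\hline
\end{tabular}
\end{table}

Two users and three channels already show why memory matters. Let channel 1 be Markovian and let channels 2 and 3 be i.i.d.\ and nearly equally good. One user should follow channel 1 and leave it briefly after finding it busy. The other user cannot tell when this happens. It should stay on the better of channels 2 and 3 and keep the worse one free as a backup. The users must therefore \emph{agree} on the order of two nearly equal numbers. With exact sensing they can buy agreement by colliding on purpose, which gives them identical samples. With sensing errors even this fails.

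Several tools come from earlier work. Random partitions of the parameter space, and lower bounds based on the difficulty of agreeing, appear in~\cite{BB,BBS,LS}. Rounding estimates to a randomly shifted grid, and sampling longer near a random threshold, come from replicable learning~\cite{ILPS,HIKLY}. We also use signaling by collisions~\cite{SIC}, barycentric spanners~\cite{AK}, the reduction of smooth bandits to approximately linear ones~\cite{LSW,LWS}, and Witsenhausen's bound on agreement from noisy copies~\cite{Wits}. The main new steps are the variance bound for teams (Lemma~\ref{lem:var}), the family of channels that forces agreement (Lemma~\ref{lem:gaps}), and the sensitivity bound~\eqref{eq:sens}.

The rest of the paper is arranged as follows. Section~\ref{sec:form} defines the problem. Section~\ref{sec:plan} shows how a team can plan with an estimated model. Sections~\ref{sec:DLE}, \ref{sec:DLN} and~\ref{sec:DLC} give one policy for each kind of feedback. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:conc} concludes.

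\section{Problem Formulation}\label{sec:form}

There are $N$ channels and $M$ users, with $N>M\ge2$. The state $X_i(t)$ of channel $i$ in slot $t$ is a Markov chain on a known finite set $\mathcal S_i$, with unknown transition matrix $P_i$. The chains are independent, start from their stationary laws, and are not affected by the users. A \emph{model} is a tuple $\theta=(P_1,\dots,P_N)$ of stochastic matrices with positive entries. We view it as a point of $\mathbb R^d$, where $d=\sum_i|\mathcal S_i|^2$, and $\|\cdot\|$ is the maximum norm. Let $\Theta_\epsilon$ be the set of models whose entries are all at least $\epsilon$. The users need not know $\epsilon$.

In each slot every user selects one channel. A user alone on channel $i$ earns $r_i(X_i(t))$, where $r_i:\mathcal S_i\to[0,1]$ is known. We allow both collision rules of~\cite{GK}: either no colliding user earns anything, or only the one with the smallest index does. The total reward in slot $t$ is denoted by $\rho_t\in[0,M]$.

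For every user $m$, channel $i$ and slot $t$ there is a \emph{reading} $Y_i^m(t)$. It is drawn from row $X_i(t)$ of a known finite stochastic matrix $\Gamma_i$ with linearly independent rows. Given the states, all readings are independent. A user sees only its own reading of the channel it selects, and it sees this reading whether or not it collides. We consider three kinds of feedback.
\begin{itemize}
\item \textbf{ES} (exact sensing): each $\Gamma_i$ is the identity, and the user sees nothing besides its reading.
\item \textbf{NS} (noisy sensing): the $\Gamma_i$ are general, and the user sees nothing besides its reading.
\item \textbf{CF} (collision feedback): the $\Gamma_i$ are general, and the user also sees its own reward and whether another user selected the same channel.
\end{itemize}

A \emph{team policy} specifies, for each user, a channel as a function of that user's own past feedback. The users know their indices and have a common clock. They may use private randomness and a shared random seed. The lower bounds allow both. Among our policies, only that of Section~\ref{sec:DLN} is randomized.

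Let $V_n^*(\theta)$ be the largest expected reward in $n$ slots of any team policy under $\theta$, with the given kind of feedback. This is the reward of a model-aware team. The regret of a policy $\pi$ and the minimax regret are
\begin{align}
\Reg^\pi(\theta;n)&=V_n^*(\theta)-\E_\theta^\pi\sum_{t=1}^n\rho_t,\\
\Reg^*(n)&=\inf_\pi\sup_{\theta\in\Theta_\epsilon}\Reg^\pi(\theta;n).
\end{align}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on $M$, $N$, $\epsilon$, the $\mathcal S_i$ and the $\Gamma_i$, but not on the horizon or on $\theta\in\Theta_\epsilon$.

\section{Team Planning with an Estimated Model}\label{sec:plan}

This section provides the two subroutines of our policies. The first, shown in Algorithm~\ref{alg:est}, lets one user estimate the model. In it, $\Gamma_i^+$ is a fixed right inverse of $\Gamma_i$.

\begin{algorithm}[ht]
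\caption{Estimating the model (EST($k$)), $k\ge2$}\label{alg:est}
\begin{algorithmic}[1]
\For{$i=1$ to $N$}
\State Select channel $i$ for $k$ consecutive slots;
\State Let $\hat J$ be the matrix of empirical frequencies of pairs of consecutive readings;
\State $\hat F=(\Gamma_i^+)^{\top}\hat J\,\Gamma_i^+$;
\State If all entries of $\hat F$ are positive, normalize its rows to get $\hat P_i$; otherwise let $\hat P_i$ have uniform rows;
\EndFor
\State Return $\hat\theta=(\hat P_1,\dots,\hat P_N)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
For $\theta\in\Theta_\epsilon$, any initial state and any $u>0$,
\begin{equation}
\Pp\{\|\hat\theta-\theta\|>u\}\le Ce^{-cku^2}.
\end{equation}
In particular, $\E\|\hat\theta-\theta\|^2\le C/k$ and $\E\|\hat\theta-\theta\|^4\le C/k^2$.
\end{lemma}

\begin{IEEEproof}
Let $F$ be the stationary law of two consecutive states of channel $i$. Its entries are at least $\epsilon^2$, and normalizing its rows gives $P_i$. The stationary law of two consecutive readings is $J=\Gamma_i^\top F\Gamma_i$. Row normalization is Lipschitz near $F$ and $\hat P_i$ is bounded, so $\|\hat P_i-P_i\|\le C\|\hat J-J\|$.

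Two copies of the chain can be coupled to meet with probability at least $\epsilon$ in each step. Hence $\|\E\hat J-J\|\le C/k$, and the Doob martingale of each entry of $\hat J$ has increments bounded by $C/k$. Azuma's inequality gives the claim.
\end{IEEEproof}

The second subroutine turns a model into a plan. An \emph{$H$-plan} is a deterministic team policy for $H$ slots. There are finitely many of them. Let $V_\pi(\theta,x)$ be the expected total reward of the $H$-plan $\pi$ when the vector of channel states in its first slot is $x$. Define
\begin{equation}
\mathrm{PLAN}(\theta,H)=\arg\max_\pi\ \min_x V_\pi(\theta,x),
\end{equation}
with ties broken by a fixed rule. Users who hold the same model can each compute this plan and play their own part of it. A block of $H$ slots in which a plan is run is called a \emph{frame}.

\begin{lemma}\label{lem:gain}
Let $\theta\in\Theta_\epsilon$ and $C_0=M\epsilon^{-N}$. There is $g(\theta)\in[0,M]$ such that, for all $H$ and $x$,
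\begin{align}
V_\pi(\theta,x)&\le Hg(\theta)+C_0\quad\text{for every $H$-plan $\pi$},\label{eq:up}\\
V_\pi(\theta,x)&\ge Hg(\theta)-C_0\quad\text{for }\pi=\mathrm{PLAN}(\theta,H).\label{eq:low}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $U_H=\max_{\pi,x}V_\pi(\theta,x)$. If we fix all states and readings up to some slot, the remainder of a plan is again a plan, with each user's past built into its rule. Therefore $U_{H+H'}\le U_H+U_{H'}$. By subadditivity, $g=\lim U_H/H$ exists and $U_H\ge Hg$.

Rewards are nonnegative, so $U_{H+1}\ge U_H$. Take a plan and a state $x$ that attain $U_{H+1}$. The first slot earns at most $M$. Hence, for some outcome of the first readings, the remaining $H$-plan $\pi'$ satisfies
\begin{equation}
\sum_z \Pp\{X(2)=z\mid X(1)=x\}\big(U_H-V_{\pi'}(\theta,z)\big)\le M.
\end{equation}
Every term is nonnegative and every probability is at least $\epsilon^N$. Thus $V_{\pi'}(\theta,z)\ge U_H-C_0$ for all $z$, which proves~\eqref{eq:low}. Repeating $\pi'$ in consecutive frames shows that $Hg\ge U_H-C_0$, which is~\eqref{eq:up}.
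\end{IEEEproof}

A randomized policy is a mixture of deterministic ones, so $|V_n^*(\theta)-ng(\theta)|\le C_0$. We may therefore prove upper bounds against $ng(\theta)$.

The next lemma says that a nearly optimal plan has reward fluctuations of order $\sqrt H$, however long its users remember their observations.

\begin{lemma}\label{lem:var}
Run any $H$-plan under $\theta\in\Theta_\epsilon$ from any initial law, and let $Z=Hg(\theta)-\sum_{t=1}^H\rho_t$. Then
\begin{equation}
\E Z^2\le HM^2+2HM(\E Z+3C_0).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $Z_t=g(\theta)-\rho_t$, so that $|Z_t|\le M$. Let $B_t$ be the conditional expectation of $\sum_{s>t}Z_s$ given all states and readings up to slot $t$. Applying~\eqref{eq:up} to the remainder of the plan gives $B_t\ge-C_0$. Applying it to the first $t$ slots gives $\E B_t\le\E Z+C_0$. Hence $\E|B_t|\le\E Z+3C_0$. Now use
\begin{equation}
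\E Z^2=\sum_{t=1}^H\E Z_t^2+2\sum_{t=1}^H\E[Z_tB_t].
\end{equation}
\end{IEEEproof}

\begin{theorem}\label{thm:plan}
Let $\theta\in\Theta_\epsilon$, let $\hat\theta$ be any model, and let $\pi=\mathrm{PLAN}(\hat\theta,H)$. For every state $x$,
\begin{equation}
Hg(\theta)-V_\pi(\theta,x)\le C\big(1+H^2\|\hat\theta-\theta\|^2\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\eta=\|\hat\theta-\theta\|$. The left side is at most $MH$, which settles the cases $\eta>\epsilon/2$ and $H\eta^2>1$. Assume neither holds, so that both models lie in $\Theta_{\epsilon/2}$.

Let $L$ be the likelihood ratio of $\theta$ to $\hat\theta$ for the state path started at $x$. Corresponding rows $p$ and $\hat p$ of the two models satisfy
\begin{equation}
\sum_s\frac{p(s)^2}{\hat p(s)}=1+\sum_s\frac{(p(s)-\hat p(s))^2}{\hat p(s)}\le1+C\eta^2 .
\end{equation}
So $\Var_{\hat\theta}L\le(1+C\eta^2)^{NH}-1\le CH\eta^2$. By~\eqref{eq:low} and Lemma~\ref{lem:var}, the total reward of $\pi$ has variance at most $CH$ under $\hat\theta$. The difference $V_\pi(\theta,x)-V_\pi(\hat\theta,x)$ is the covariance of this reward with $L$, so its absolute value is at most $CH\eta$. Hence
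\begin{equation}\label{eq:transfer}
V_\pi(\theta,x)\ge Hg(\hat\theta)-C(1+H\eta).
\end{equation}
Exchange the two models in~\eqref{eq:transfer} and apply~\eqref{eq:up}. This gives $Hg(\hat\theta)\ge Hg(\theta)-C(1+H\eta)$. Combining the two inequalities and using $2H\eta\le1+H^2\eta^2$ completes the proof.
\end{IEEEproof}

By Theorem~\ref{thm:plan}, a team that holds a \emph{common} estimate of accuracy $\eta$ loses $O(\eta)$ per slot if it restarts its plan every $1/\eta$ slots. The next two sections show how to obtain such an estimate without communication.

\section{Distributed Learning with Exact Sensing}\label{sec:DLE}

Under ES, users who select the same channel see the same state. Algorithm~\ref{alg:DLE} collides on purpose to give all users the same data.

\begin{algorithm}[ht]
\caption{Distributed Learning with Exact Sensing (DLE), at User $m$}\label{alg:DLE}
\begin{algorithmic}[1]
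\State $k=\lceil n^{2/3}\rceil$, $H=\lceil n^{1/3}\rceil$;
\State $\hat\theta=\mathrm{EST}(k)$;
\State In consecutive frames, play part $m$ of $\mathrm{PLAN}(\hat\theta,H)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:DLE}
Under ES, the regret of DLE is at most $Cn^{2/3}$ for every $\theta\in\Theta_\epsilon$.
\end{theorem}

\begin{IEEEproof}
All users compute the same $\hat\theta$. Estimation and a final incomplete frame cost at most $M(Nk+H)$. Theorem~\ref{thm:plan} holds for every initial state, so it applies to each frame conditionally on the past. By Lemma~\ref{lem:est}, the complete frames cost at most $C(n/H)(1+H^2/k)\le Cn^{2/3}$.
\end{IEEEproof}

\emph{\textbf{Remark}}: The horizon need not be known, here or in the next two sections. The bounds hold from any initial state, so a policy can be restarted with horizons $2,4,8,\dots$. By~\eqref{eq:up}, the regret in the middle of such a run exceeds that at its end by at most a constant.

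\section{Distributed Learning with Noisy Sensing}\label{sec:DLN}

Under NS the users' estimates differ. In Algorithm~\ref{alg:DLN}, each user samples until it is confident which cell of a random grid contains $\theta$.

The grid divides $\mathbb R^d$ into cubes of side $\sigma$. It is shifted by a uniform vector in $[0,\sigma)^d$ taken from the shared seed. In every cube $K$ that contains a model, one model $\theta_K\in K$ is chosen by a fixed rule. Frames are the consecutive blocks of $H$ slots on the common clock.

\begin{algorithm}[ht]
\caption{Distributed Learning with Noisy Sensing (DLN), at User $m$}\label{alg:DLN}
\begin{algorithmic}[1]
\State $\sigma=n^{-1/4}$, $H=\lceil n^{1/4}\rceil$;
\For{$k=2,4,8,\dots$}
\State $\hat\theta_k^m=\mathrm{EST}(k)$; let $K$ be the cube containing it;
\State $u_k=n^{1/4}k^{-3/4}$;
\State Leave the loop if $\hat\theta_k^m$ is at distance more than $u_k$ from the boundary of $K$;
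\EndFor
\State From the next frame on, play part $m$ of $\mathrm{PLAN}(\theta_K,H)$ in every frame.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:DLN}
Under NS, the regret of DLN is at most $Cn^{3/4}$ for every $\theta\in\Theta_\epsilon$.
\end{theorem}

\begin{IEEEproof}
The loop follows a fixed schedule. We can thus define $\hat\theta_k^m$ from the readings $Y_i^m(t)$ for every $k$, whether or not user $m$ reaches that stage. These estimates are independent of the grid. Sums over $k$ below run over powers of two up to $n$.

Given $\hat\theta_k^m$, the probability that it lies within $u_k$ of a cube boundary is at most $2du_k/\sigma$. The stage after stage $k$ takes $2Nk$ slots. So the expected time that user $m$ spends in the loop, up to slot $n$, is at most
\begin{equation}\label{eq:time}
2N+\sum_k2Nk\,\frac{2du_k}{\sigma}\le Cn^{1/2}\sum_kk^{1/4}\le Cn^{3/4}.
\end{equation}

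Let $e_k=\|\hat\theta_k^m-\theta\|$. Suppose that user $m$ stops at stage $k$ with a cube that does not contain $\theta$. Then $e_k>u_k$, and the grid separates $\hat\theta_k^m$ from $\theta$. Given the estimate, separation has probability at most $de_k/\sigma$. By Lemma~\ref{lem:est}, the probability that user $m$ ever stops in a wrong cube is at most
\begin{equation}\label{eq:wrong}
\begin{split}
\sum_k\frac d\sigma\E\big[e_k\one\{e_k>u_k\}\big]&\le\sum_k\frac{d\,\E e_k^4}{\sigma u_k^3}\\
&\le Cn^{-1/2}\sum_kk^{1/4}\le Cn^{-1/4}.
\end{split}
\end{equation}

Call a complete frame \emph{good} if all users play the plan of the cube containing $\theta$. This is determined before the frame begins. By~\eqref{eq:time} and~\eqref{eq:wrong}, the expected number of slots outside good frames is at most $Cn^{3/4}+2H$. By Theorem~\ref{thm:plan}, each good frame costs at most $C(1+H^2\sigma^2)\le C$. There are at most $n^{3/4}$ of them.
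\end{IEEEproof}

\emph{\textbf{Remark}}: Theorems~\ref{thm:plan}--\ref{thm:DLN} use only that $\rho_t$ is a known function of the states and selections with values in $[0,M]$. They therefore also cover user-dependent rates and spatial reuse on an interference graph.

\section{Distributed Learning with Collision Feedback}\label{sec:DLC}

Under CF, one user can send a bit to another in one slot. The receiver selects channel 1, the sender selects channel 1 or 2, and everyone else selects channel 2. Sharing all observations in this way would cost linear regret. The users will instead share only a rough estimate and the total rewards of a few plans. This is enough because, near the estimate, the values of all plans lie close to a linear space of polylogarithmic dimension.

Set $H=\lceil\sqrt n\,\rceil$, $\ell=\lceil\ln n\rceil$ and $D=(2\ell+1)^d$. Every frame is preceded by a pause of $\ell^2$ slots whose observations are discarded. Fix a state $x_0$. Let $v_\pi(\theta)$ be the expected reward of the $H$-plan $\pi$ when it starts $\ell^2$ transitions after $x_0$. Writing $v_\pi$ as a sum over state paths makes it a polynomial in the $d$ entries of $\theta$. Given $\hat\theta$, let $a_\pi\in\mathbb R^D$ list its Taylor coefficients at $\hat\theta$ of total degree at most $2\ell$, padded with zeros.

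A \emph{spanner} of a set $\mathcal A$ of plans is a subset $\mathcal B$ of size at most $D$ such that, for all $\pi\in\mathcal A$,
\begin{equation}
a_\pi=\sum_{b\in\mathcal B}w_{\pi,b}\,a_b\quad\text{with all }|w_{\pi,b}|\le1 .
\end{equation}
One always exists~\cite{AK}: among the vectors $a_\pi$, choose a basis of their span with the largest volume and apply Cramer's rule. Algorithm~\ref{alg:DLC} gives the policy. All choices in it follow fixed rules, so all users make the same ones.

\begin{algorithm}[ht]
\caption{Distributed Learning with Collision Feedback (DLC)}\label{alg:DLC}
\begin{algorithmic}[1]
\State User 1 runs $\mathrm{EST}(H\ell^2)$ and sends its counts to the others; all compute $\hat\theta$;
\State Let $\mathcal A$ be the set of all $H$-plans, and $\Delta=MH$;
\While{$\Delta\ge1$}
\State Choose a spanner $\mathcal B$ of $\mathcal A$;
\State Run each $b\in\mathcal B$ for $\lceil D^2\ell^2H/\Delta\rceil$ frames;
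\State Exchange reward counts, and compute the average team reward $\hat v_b$ per frame for each $b\in\mathcal B$;
\State $\tilde v_\pi=\sum_{b\in\mathcal B}w_{\pi,b}\hat v_b$ for all $\pi\in\mathcal A$;
\State Remove every $\pi$ with $\tilde v_\pi<\max_{\pi'\in\mathcal A}\tilde v_{\pi'}-\Delta/4$;
\State $\Delta=\Delta/2$;
\EndWhile
\State Run one plan from $\mathcal A$ in all remaining frames.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:DLC}
Under CF, the regret of DLC is at most $C\sqrt n\,(\ln n)^{3d+3}$ for every $\theta\in\Theta_\epsilon$ and $n\ge2$.
\end{theorem}

\begin{IEEEproof}
We may assume that $n$ is large. Put $z=\theta-\hat\theta$. By Lemma~\ref{lem:est}, $\|z\|\le H^{-1/2}$ except with probability $Ce^{-c\ell^2}$. Events of this probability contribute $O(1)$ to the regret. We therefore assume the bound, which also gives $\hat\theta\in\Theta_{\epsilon/2}$.

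Given the past before a pause, the state at the start of the next frame is within total variation distance $Ce^{-c\ell^2}$ of the law that defines $v_\pi(\theta)$. At a further cost of $O(1)$, we may suppose that it is drawn afresh from that law for every frame.

\emph{Linear approximation.} For $p>0$ and complex $w$ we have $|p+w|\le p+\mathrm{Re}\,w+|w|^2/(2p)$. The rows of $z$ sum to zero. So for complex $\zeta$ with $|\zeta|\le e$, the absolute values in each row of $\hat\theta+\zeta z$ sum to at most $1+C/H$. Summing over state paths gives
\begin{equation}
|v_\pi(\hat\theta+\zeta z)|\le MH(1+C/H)^{N(H+\ell^2)}\le CH .
\end{equation}
By Cauchy's estimate, the coefficient of $\zeta^j$ is at most $CHe^{-j}$ in absolute value. Let $\psi$ be the vector of monomials in $z$ of degree at most $2\ell$. Then, for every plan $\pi$,
\begin{equation}\label{eq:lin}
|v_\pi(\theta)-\langle a_\pi,\psi\rangle|\le CHe^{-2\ell}\le1/n .
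\end{equation}

\emph{Elimination.} Let $v^*=\max_\pi v_\pi(\theta)$. Lemma~\ref{lem:gain} gives $|v^*-Hg(\theta)|\le C_0$. We claim that, except with probability $Ce^{-c\ell^2}$, the following holds whenever the loop condition is tested: $\mathcal A$ contains a plan of value $v^*$, and all its plans have value at least $v^*-\Delta$.

This is true initially. Suppose it is true at the start of an iteration. By Lemma~\ref{lem:var} and $\Delta\ge1$, the frame reward of each $b\in\mathcal B$ has variance at most $CH\Delta$. It also lies in $[0,MH]$. Bernstein's inequality gives
\begin{equation}
\Pp\Big\{|\hat v_b-v_b(\theta)|>\frac{\Delta}{16D}\Big\}\le2e^{-c\ell^2}.
\end{equation}
If none of these events occurs, then~\eqref{eq:lin} gives, for all $\pi\in\mathcal A$,
\begin{equation}
|\tilde v_\pi-v_\pi(\theta)|\le\frac\Delta{16}+\frac{D+1}n\le\frac\Delta8 .
\end{equation}
So a best plan survives, and every survivor has value at least $v^*-\Delta/2$. A union bound over $\mathcal B$ and over the $O(\ell)$ iterations proves the claim.

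\emph{Regret.} The frames of one iteration cost at most
\begin{equation}
D\lceil D^2\ell^2H/\Delta\rceil(\Delta+C_0)\le CD^3\ell^2H .
\end{equation}
The frames after the loop cost $O(n/H)$, and all pauses cost $O(\ell^2n/H)$. Estimation and a final incomplete frame cost $O(H\ell^2)$. Rewards take finitely many values, so the messages consist of $O(D\ell)$ counts of $O(\ell)$ bits each. The total is $O(D^3\ell^3\sqrt n)$.
\end{IEEEproof}

A model-aware team with collision feedback can ignore it. Theorem~\ref{thm:DLC} therefore also holds against the model-aware team without that feedback.

\section{Lower Bounds on the Regret}\label{sec:lower}

In this section each channel is busy (state 0) or idle (state 1), and $r_i(s)=s$. An idle channel is read as busy with probability $\alpha$, and a busy channel is read as idle with probability $\beta$. We assume $\alpha+\beta<1$. Exact sensing is the case $\alpha=\beta=0$.

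\begin{theorem}\label{thm:lower}
Let $N>M\ge2$ and $\epsilon\le0.1$. For all large $n$:
\begin{enumerate}
\item under ES, $\Reg^*(n)\ge cn^{2/3}$;
\item under NS with $\alpha+\beta>0$, $\Reg^*(n)\ge cn^{3/4}$;
\item under CF, $\Reg^*(n)\ge cn^{1/2}$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 use the same family of models $\theta_\delta$, indexed by $|\delta|\le\lambda^2$. Here $\lambda>0$ is any sufficiently small constant, on which $C$ and $c$ may now depend.
\begin{itemize}
\item Channel 1 keeps its state with probability $(1+\lambda)/2$.
\item Channels 2 and 3 are i.i.d., with means $\frac12+\delta$ and $\frac12-\delta$. We call the one of larger mean \emph{better} and the other \emph{worse}, breaking a tie arbitrarily.
\item A further $M-2$ \emph{strong} channels are i.i.d.\ with mean $0.9$. The remaining $N-M-1$ channels are i.i.d.\ with mean $0.1$.
\end{itemize}

Consider a slot in which the users occupy $M$ different channels, including all the strong ones. It has \emph{type} $\mathsf S$ if the other two are channel 1 and the better channel. It has type $\mathsf S'$ if they are channel 1 and the worse channel, and type $\mathsf R$ if they are channels 2 and 3. Every other slot, including every slot with a collision, is \emph{untyped}.

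\begin{lemma}\label{lem:gaps}
Assume ES or NS, and let $\lambda$ be small enough. There is $\gamma>0$ with the following property. For every $n$, $\delta$ and team policy $\pi$, there are random variables $G_t\ge0$ with $\sum_{t=1}^n\E G_t\le\Reg^\pi(\theta_\delta;n)$, such that:
\begin{enumerate}
\item[(a)] $G_t\ge\gamma$ if slot $t$ is untyped;
\item[(b)] $G_t\ge2|\delta|$ if slot $t$ has type $\mathsf S'$;
\item[(c)] $G_t\ge\gamma$ if $1<t<n$, slot $t$ has type $\mathsf S$ or $\mathsf S'$, and in slot $t-1$ exactly one user selected channel 1 and its reading was 0;
\item[(d)] $G_t\ge\gamma$ if $1<t<n$, slot $t$ has type $\mathsf R$, and in slot $t-1$ either nobody selected channel 1, or exactly one user did and its reading was 1.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In this proof, the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$. Consider a single user who in each slot either \emph{senses} channel 1 or \emph{rests} for the reward $\frac12-|\delta|$. Let $W_t(\omega)$ be its optimal reward in slots $t,\dots,n$ when channel 1 is idle in slot $t$ with probability $\omega$. Set $W_{n+1}=0$. Each $W_t$ is a maximum of affine functions, and so is convex.

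Whatever is observed, the idle probability for the next slot lies in $I=[\frac{1-\lambda}2,\frac{1+\lambda}2]$. If $\lambda\le1/8$, then every $W_t$ is $8$-Lipschitz on $I$. Indeed, if $W_{t+1}$ is, then $W_t$ varies by at most $1+8\lambda\le2$ on $[0,1]$. Convexity then bounds its slope on $[\frac14,\frac34]$ by $8$.

When channel 1 is sensed at $\omega=\frac12$, let $p_y$ be the probability of reading $y$, and let $\omega_y$ be the resulting idle probability for the next slot. Then $p_0\omega_0+p_1\omega_1=\frac12$, and $a=\frac12-\omega_0$ is a positive constant times $\lambda$. By convexity,
\begin{equation}
\nu_t:=p_0W_t(\omega_0)+p_1W_t(\omega_1)-W_t(\tfrac12)\ge0 .
\end{equation}

From any $\omega\in I$, reading $y$ has probability $p_y+O(\lambda)$ and leads to $\omega_y+O(\lambda^2)$. Resting leads to $\frac12+O(\lambda^2)$. By the Lipschitz bound, the values of the two actions in slot $t$ are
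\begin{equation}\label{eq:Q}
\begin{split}
\text{rest:}&\quad \tfrac12+W_{t+1}(\tfrac12)+O(\lambda^2),\\
\text{sense:}&\quad \omega+\nu_{t+1}+W_{t+1}(\tfrac12)+O(\lambda^2).
\end{split}
\end{equation}
Take the maximum of the two at $\omega_0$, $\omega_1$ and $\frac12$. This gives $\nu_t=p_0(a-\nu_{t+1})^++O(\lambda^2)$. Using this identity once for an upper bound, and again for a lower bound, we get for $t\le n$
\begin{equation}\label{eq:nu}
p_0p_1a-O(\lambda^2)\le\nu_t\le p_0a+O(\lambda^2).
\end{equation}
Let $\gamma=p_0p_1a/2$ and take $\lambda$ small. By~\eqref{eq:Q} and~\eqref{eq:nu}, in any slot $t<n$ resting is better by at least $\gamma$ after a reading 0. Sensing is better by at least $\gamma$ after a reading 1 or after no reading.

Return to the team. Let $\mathcal F_t$ be generated by the random seeds and all readings seen by any user before slot $t$. It determines the selections in slot $t$. Let $\omega(t)=\Pp\{X_1(t)=1\mid\mathcal F_t\}$, which lies in $I$, and define
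\begin{equation}
\begin{split}
\Phi_t&=(n-t+1)\big(0.9(M-2)+\tfrac12+|\delta|\big)+W_t(\omega(t)),\\
G_t&=\Phi_t-\E[\rho_t+\Phi_{t+1}\mid\mathcal F_t].
\end{split}
\end{equation}
A model-aware team earns $\Phi_1$. One user solves the single-user problem and rests on the worse channel, while the others stay on the better channel and the strong channels. Telescoping therefore gives $\sum_t\E G_t\le\Reg^\pi(\theta_\delta;n)$.

In a slot of type $\mathsf S$ or $\mathsf R$, $G_t$ is the loss in the single-user problem from sensing or resting, respectively. In a slot of type $\mathsf S'$, it is the loss from sensing plus $2|\delta|$. This proves nonnegativity in typed slots, as well as (b), (c) and (d).

In an untyped slot, the expected reward is at most the sum of the idle probabilities of the distinct selected channels. This sum falls short of the reward of type $\mathsf R$ by at least $0.4-O(\lambda)$. Since $W_{t+1}$ varies by at most $8\lambda$ on $I$, we have $G_t\ge0.4-O(\lambda)\ge\gamma$.
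\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For parts 1 and 2, fix a team policy $\pi$ and let $R=\sup_\delta\Reg^\pi(\theta_\delta;n)$. We first find decisions on which the users must agree and which must change with $\delta$. We then bound how fast such decisions can change.

\emph{Step 1: agreement.} Sums over $t$ run over $2\le t\le n-2$. Call $t$ \emph{clean} if $G_{t-1}$, $G_t$ and $G_{t+1}$ are all less than $\gamma$. Let $b_t(\delta)$ be the probability under $\theta_\delta$ that $t$ is not clean. By Lemma~\ref{lem:gaps},
\begin{equation}\label{eq:bt}
\sum_tb_t(\delta)\le3R/\gamma .
\end{equation}

Let $E_t$ be the event that $Y_1^m(t-1)=1$ and $Y_1^m(t)=0$ for all $m$. Its probability is at least $c$ and does not depend on $\delta$. Suppose that $E_t$ occurs and $t$ is clean. By (a), slots $t-1$, $t$ and $t+1$ are typed. By (d), exactly one user selects channel 1 in slot $t$. By (c), slot $t+1$ then has type $\mathsf R$.

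Define two indicator variables:
\begin{itemize}
\item $f_{m,t}=1$ if user $m$ does not select channel 1 in slot $t$ and selects channel 2 in slot $t+1$;
\item $h_{m,t}=1$ if some user other than $m$ selects channel 1 in slot $t$, and no user other than $m$ selects channel 2 in slot $t+1$.
\end{itemize}
They are equal when $E_t$ occurs and $t$ is clean. Hence
\begin{equation}\label{eq:agree}
\Pp_\delta\{E_t,\ f_{m,t}\ne h_{m,t}\}\le b_t(\delta).
\end{equation}
Without collision feedback, no user can influence another. Given the seeds, $f_{m,t}$ is thus a function of the readings seen by user $m$, and $h_{m,t}$ is a function of those seen by the others.

\emph{Step 2: the decisions must change.} Let $Q_{m,t}(\delta)=\Pp_\delta\{E_t,\ f_{m,t}=1\}$, and fix $0<\sigma\le\min\{\lambda^2,\gamma/2\}$. Let $A_t$ be the event that exactly one user selects channel 1 in slot $t$ and some other user selects the worse channel in slot $t+1$.

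This event is determined by the seeds, the states and readings before slot $t$, and the slot-$t$ readings of channels other than 1. Given these, all readings of channel 1 in slot $t$ equal 1 with probability at least $c$. If that happens together with $A_t$, and $\delta=\pm\sigma$, then $G_{t+1}\ge2\sigma$ by (a), (b) and (d). Therefore
\begin{equation}\label{eq:At}
\sum_t\Pp_{\pm\sigma}\{A_t\}\le CR/\sigma .
\end{equation}

Suppose that $E_t$ occurs, $t$ is clean and $A_t$ does not occur. Then the user who was on channel 1 moves to the worse channel in slot $t+1$, and another user takes the better one. So some $f_{m,t}$ equals 1 if $\delta=\sigma$, and all of them vanish if $\delta=-\sigma$. With~\eqref{eq:bt} and~\eqref{eq:At}, this gives
\begin{equation}\label{eq:change}
\sum_{m,t}\big(Q_{m,t}(\sigma)-Q_{m,t}(-\sigma)\big)\ge cn-CR/\sigma .
\end{equation}

\emph{Step 3: exact sensing.} Fix $m$ and $t$, and drop them from the notation for $f$, $h$, $Q$ and $E$. For $i\in\{2,3\}$, let $\xi_i(s)$ be the derivative in $\delta$ of the log-probability of $X_i(s)$. These variables are independent and centered, and $|\xi_i(s)|\le4$. We have
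\begin{equation}
Q'(\delta)=\sum_{s\le t}\ \sum_{i\in\{2,3\}}\E_\delta[\one_Ef\,\xi_i(s)].
\end{equation}

Split each term according to who selects channel $i$ in slot $s$, which is decided before that slot. If user $m$ does not select it, then $f$ does not depend on $X_i(s)$, and the contribution is zero. If user $m$ selects it alone, then $h$ does not depend on $X_i(s)$, and we may replace $f$ by $f-h$. Hence
\begin{equation}
Q'(\delta)=\E_\delta[\one_Ef\,\Xi_{\rm col}]+\E_\delta[\one_E(f-h)\,\Xi_{\rm alone}].
\end{equation}
Here $\Xi_{\rm col}$ and $\Xi_{\rm alone}$ are the sums of the $\xi_i(s)$ over the selections of user $m$ with and without a collision.

Both sums are martingales with increments bounded by 4. By (a), the expected number of slots with a collision is at most $R/\gamma$. So $\E\Xi_{\rm col}^2\le16R/\gamma$ and $\E\Xi_{\rm alone}^2\le16n$. The Cauchy--Schwarz inequality and~\eqref{eq:agree} give
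\begin{equation}\label{eq:sens}
|Q'_{m,t}(\delta)|\le C\sqrt R+C\sqrt{n\,b_t(\delta)} .
\end{equation}
By~\eqref{eq:bt} and Cauchy--Schwarz again, $\sum_{m,t}|Q'_{m,t}(\delta)|\le Cn\sqrt R$. Integrate over $[-\sigma,\sigma]$ and compare with~\eqref{eq:change}:
\begin{equation}
cn\le CR/\sigma+C\sigma n\sqrt R .
\end{equation}
The choice $\sigma=n^{-1/3}$ gives $R\ge cn^{2/3}$.

\emph{Step 4: noisy sensing.} Condition on the seeds and on all states and readings of the channels other than 2 and 3. The law of these variables does not depend on $\delta$, and they determine $E$. Let $q(\delta)$ be the conditional probability that $f=1$.

Now $f$ is a function of the at most $2n$ independent bits $Y_i^m(s)$, with $i\in\{2,3\}$ and $s\le t$. Their scores are bounded, so Cauchy--Schwarz gives $|q'(\delta)|\le C\sqrt n$.

Let $X$ denote the corresponding channel states. Since $\alpha+\beta>0$, the correlation coefficient of a reading and its state is at most some $\kappa<1$, uniformly in $\delta$. Expand $f$ in the orthonormal basis of products of standardized readings. Taking the expectation given $X$ replaces each standardized reading by the standardized state times their correlation. Hence $\Var\,\E[f\mid X]\le\kappa^2\Var f$. Given $X$, the variables $f$ and $h$ are independent. Under our conditioning, therefore,
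\begin{equation}
\E(f-h)^2\ge\E\,\Var(f\mid X)\ge(1-\kappa^2)\,q(1-q).
\end{equation}
By~\eqref{eq:agree}, it follows that $\E[\one_E\,q(1-q)]\le Cb_t(\delta)$.

Let $\phi(q)=3q^2-2q^3$. Then $|\phi(q)-q|\le q(1-q)$ and $\phi'(q)=6q(1-q)$. So $\E[\one_E\phi(q(\delta))]$ is within $Cb_t(\delta)$ of $Q(\delta)$, and its derivative is at most $C\sqrt n\,b_t(\delta)$ in absolute value. Thus
\begin{equation}
\begin{split}
Q(\sigma)-Q(-\sigma)\le{}&Cb_t(\sigma)+Cb_t(-\sigma)\\
&+C\sqrt n\int_{-\sigma}^\sigma b_t(\delta)\,d\delta .
\end{split}
\end{equation}
Sum over $m$ and $t$, and use~\eqref{eq:bt} and~\eqref{eq:change}:
\begin{equation}
cn\le CR/\sigma+C\sigma\sqrt n\,R .
\end{equation}
The choice $\sigma=n^{-1/4}$ gives $R\ge cn^{3/4}$.

\emph{Step 5: collision feedback.} This is the standard two-point argument. Replace channel 1 by another strong channel, and take $\delta=\pm n^{-1/2}$. All channels are then i.i.d., and a slot costs at least $2|\delta|$ unless the users occupy exactly the $M$ best channels. This set differs between the two models. The laws of all states up to slot $n$ have bounded Kullback--Leibler divergence. So in each slot the error probabilities under the two models sum to at least $c$. One of the models therefore has regret at least $c\sqrt n$.
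\end{IEEEproof}

Theorems~\ref{thm:DLE}--\ref{thm:lower} together prove the last column of Table~\ref{tab:main}. The proof of Lemma~\ref{lem:gaps} applies equally to a central controller, so on the family $\theta_\delta$ such a controller earns no more than the model-aware team. The lower bounds are thus the same for a centralized and a decentralized benchmark.

\section{Conclusion}\label{sec:conc}

We have shown that secondary users can learn to match the best dynamic strategy of a model-aware team over unknown Markovian channels, and we have found the optimal rate at which they can do so. The minimax regret exponent is $1/2$ with collision feedback, $2/3$ with exact sensing alone, and $3/4$ with noisy sensing alone. For i.i.d.\ channels all three exponents equal $1/2$, and one weakly correlated channel is enough to separate them.

These results concern the dependence on the horizon. Our policies search over all plans and are not computationally efficient, and our constants grow exponentially with $N$. It remains open whether polynomial constants are possible, whether the shared seed can be removed from DLN, and whether the logarithmic factors in Theorem~\ref{thm:DLC} are needed.

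\end{document}
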